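# E-variables and tests of randomness for exponential families of any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family of distributions is $e$-variable-approximable if $e$-variables for its members can always be turned into an $e$-variable for the whole family by substituting a discretised estimate and dividing by a constant. Potapov and Kalnishkan introduced this property and established it for seven one-parameter families.

We prove that a regular exponential family of any dimension is approximable if its log-likelihood ratio statistic has bounded mean and its small Hellinger balls have bounded packing numbers. When the sufficient statistic has convex support, both conditions are also necessary. We obtain factors independent of the sample size for all regular one-parameter exponential families (factor $8$), log-linear models, log-concave natural families and multivariate normal models.

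For computable families of these kinds, Levin's test for the class equals, up to a constant factor, the test for one member that can be found from the data.

## 1 Introduction

### 1.1 History

An $e$-variable is a non-negative statistic whose mean under the null hypothesis does not exceed $1$ [13]. The notion descends from Levin's tests of randomness [9]. In both theories a composite hypothesis can be tested by taking an infimum over its members, but an infimum need not preserve measurability or lower semicomputability. For effectively closed classes on the Cantor space, compactness removes this difficulty [2], although it does not say which member to use.

Vovk [15, 16] showed that for the Bernoulli model one can use a suitably rounded frequency. See also [14] for related estimators and [17] for a non-algorithmic version. Such roundings are familiar from two-part codes, where the parameter is usually confined to a compact set [5].

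Potapov and Kalnishkan [11] isolated the underlying property and named it $e$-variable-approximability. Their Theorem 3 establishes it for the binomial, Poisson, two uniform, two normal and Cauchy location families. Each has one real parameter and its own net, and their general lemmas rely on the order of the real line. They derive formulas for the randomness test of a class on discrete spaces, and for one observation from a normal or Cauchy location family. They also ask which nets are suitable and which factors are optimal.

### 1.2 Our contribution

Our main result, Theorem 1, is a sufficient condition for approximability of a regular exponential family in any dimension. It applies to the entire parameter space and to every Hellinger net at the given scale. For families with convex support the condition is also necessary.

Theorem 2 verifies the condition, uniformly in the sample size, for four classes of models. The first class contains all the exponential families treated in [11]. Approximability is automatic in dimension one, but we show that it can fail in dimension two. Theorem 3 finds the optimal factor, $2^d$, for interpolated approximation of the $d$-dimensional normal location family.

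Theorem 4 gives the resulting formula for randomness tests, with a constant independent of the sample size. Theorem 5 shows that such a formula, in turn, forces approximability.

## 2 Preliminaries

### 2.1 E-variables

Let $\mathcal P=\{\mathbb P_\theta\}_{\theta\in\Theta}$ be a family of distributions on $\mathcal X$. A measurable $e:\mathcal X\to[0,\infty]$ is an *$e$-variable* for $\mathcal P$ if $\mathbb E_\theta e\le1$ for all $\theta$.

**Definition 2.1** ([11]). The family $\mathcal P$ is *$e$-variable-approximable* from an at most countable net $\mathcal S\subseteq\Theta$, with a measurable estimator $\hat s:\mathcal X\to\mathcal S$ and factor $C$, if $e_{\hat s(x)}(x)/C$ is an $e$-variable for $\mathcal P$ whenever each $e_s$ is an $e$-variable for $\{\mathbb P_s\}$.

The interpolated version uses $\sum_s w_s(x)e_s(x)/C$, where $(w_s)_{s\in\mathcal S}$ is a measurable partition of unity. An estimator is the special case $w_s=\mathbb I\{\hat s=s\}$.

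### 2.2 Exponential families

Let $\mu$ be a $\sigma$-finite measure on $\mathcal X$, and let $T:\mathcal X\to\mathbb R^d$ be a statistic. Assume that the image $\nu$ of $\mu$ under $T$ is not concentrated on a hyperplane. Put
$$A(\theta)=\log\int \mathrm e^{\langle\theta,z\rangle}\nu(\mathrm dz),\qquad \Theta=\{A<\infty\},\qquad p_\theta(z)=\mathrm e^{\langle\theta,z\rangle-A(\theta)}.$$
The distributions $\mathbb P_\theta$ with densities $p_\theta(T(x))$ form a *regular exponential family* if $\Theta$ is non-empty and open. For $H\subseteq\mathbb R^d$ we abbreviate $\mathbb P_\theta(T\in H)$ to $\mathbb P_\theta(H)$. Samples of size $n$ again form a regular family $\mathcal P_n=\{\mathbb P_\theta^{\otimes n}\}_{\theta\in\Theta}$, with $nA$ in place of $A$.

The log-likelihood ratio statistic and its sublevel sets are
$$D(z,\theta)=\sup_{\eta\in\Theta}\log\frac{p_\eta(z)}{p_\theta(z)},\qquad U_\theta(t)=\{z:D(z,\theta)\le t\}.$$
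The set $K_0=\{z:D(z,\theta)<\infty\}$ does not depend on $\theta$. On it,
$$p_\theta(z)/p_s(z)=\mathrm e^{D(z,s)-D(z,\theta)}\ge \mathrm e^{-D(z,\theta)}.\tag{1}$$

Let $K$ be the closed convex hull of the support of $\nu$. We use the following standard facts [1, Ch. 9].

- We have $\operatorname{int}K\subseteq K_0\subseteq K$.
- The map $\nabla A:\Theta\to\operatorname{int}K$ is a homeomorphism. Its inverse $\hat\theta$ is the maximum likelihood estimate, so $D(z,\hat\theta(z))=0$.
- The function $D$ is convex in each argument, lower semicontinuous in $z$, and continuous on $\operatorname{int}K\times\Theta$.
- The sets $U_\theta(t)$ are compact. So are the sets $\{\theta\in\Theta:D(z,\theta)\le t\}$ for $z\in\operatorname{int}K$.

The Hellinger distance $h(\theta,\eta)=\|\sqrt{p_\theta}-\sqrt{p_\eta}\|_{L^2(\nu)}$ satisfies
$$h^2=2(1-\mathrm e^{-B}),\qquad B(\theta,\eta)=\frac{A(\theta)+A(\eta)}2-A\Big(\frac{\theta+\eta}2\Big).\tag{2}$$

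The Tukey depth $\operatorname{dep}_\theta(z)$ is the infimum of $\mathbb P_\theta(H)$ over closed half-spaces $H\ni z$. We call $z$ a *centre* of $\mathbb P_\theta$ if $\operatorname{dep}_\theta(z)\ge1/(d+1)$. By Rado's theorem [12], every distribution on $\mathbb R^d$ has a centre.

### 2.3 Randomness tests

We use the notions of computability in [2, 3], and write l.s.c. for lower semicomputable. Fix a computable metric space, and let $y\in\{0,1\}^\omega$ be an auxiliary input. A *uniform test* is an l.s.c. function $f(x\mid\mathbb P,y)$ that is an $e$-variable for $\{\mathbb P\}$ for all $\mathbb P$ and $y$.

There is a universal uniform test $\mathbf t$, and it has the following *trimming property* [3, Theorem 4.1.1; 7]. For every l.s.c. $g\ge0$ there is a constant $\gamma$ such that
$$\int g(x,\mathbb P,y)\,\mathbb P(\mathrm dx)<1\quad\Longrightarrow\quad g(\cdot,\mathbb P,y)\le\gamma\,\mathbf t(\cdot\mid\mathbb P,y).\tag{3}$$
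The test for a class is $\mathbf t^{\mathcal P}(x\mid y)=\inf_{\mathbb P\in\mathcal P}\mathbf t(x\mid\mathbb P,y)$.

### 2.4 Organisation

Section 3 contains the statistical results and Section 4 the algorithmic ones. Section 5 gives counterexamples and open problems. The appendices collect notation and the longer proofs.

## 3 E-variable-approximability

### 3.1 Main results

Put $c_d=\log(4(d+1))$ and $\varepsilon_d=1/(10\sqrt{d+1})$. Throughout, $0<\varepsilon\le\varepsilon_d$.

**Definition 3.1.** A subset of $\Theta$ is *$\varepsilon$-separated* if its pairwise Hellinger distances exceed $\varepsilon$. It is an *$\varepsilon$-net* if, in addition, every parameter is within $2\varepsilon$ of one of its points. Let $N_\varepsilon$ be the supremum of the sizes of $\varepsilon$-separated subsets of closed Hellinger balls of radius $5\varepsilon$, and let
$$W=\sup_{\theta\in\Theta}\mathbb E_\theta D(T,\theta).$$

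Thus $2W$ is the worst-case mean of Wilks's statistic, and $\log N_\varepsilon$ is Le Cam's metric dimension [8] at a single scale. Any maximal $\varepsilon$-separated set is an $\varepsilon$-net, and it is at most countable by separability.

The first lemma says that the termwise estimate used in [11] loses nothing.

**Lemma 1.** *Let any family have densities $f_\theta$ with respect to $\mu$. The least factor for a partition of unity $(w_s)$ is*
$$\sup_\theta\sum_{s\in\mathcal S}\operatorname*{ess\,sup}_x\frac{w_s(x)f_\theta(x)}{f_s(x)},\qquad\text{where }0/0=0.$$

The next three lemmas concern regular exponential families. Lemma 2 supplies a net point that fits the data. Its first part is Chernoff's bound.

**Lemma 2.**

1. *$D(z,\theta)\le-\log\operatorname{dep}_\theta(z)$.*
2. *If $z$ is a centre of $\mathbb P_\theta$ and $h(\theta,s)\le5\varepsilon_d$, then $D(z,s)\le c_d$.*
3. *Every $z\in\operatorname{int}K$ is a centre of some $\mathbb P_\theta$.*

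**Lemma 3.** *If $D(z,\theta)\le t$ and $D(z,\eta)\le t$, then the segment $[\theta,\eta]$ can be cut into at most $2+2t/\varepsilon^2$ segments of Hellinger diameter at most $\varepsilon$.*

**Lemma 4.** *Let $W<\infty$, let $\mathcal S$ be an $\varepsilon$-net, let $a\ge0$, and put $k=(4a+8W+3)/\varepsilon^2$. Let $M$ be the supremum, over $s\in\mathcal S$, of the number of net points reachable from $s$ by at most $k$ steps in $\Theta$, each of Hellinger length at most $\varepsilon$. Then $M\le N_\varepsilon^k$, and for every $\theta$,*
$$\sum_{s\in\mathcal S}\ \sup_{z\in U_s(a)}\frac{p_\theta(z)}{p_s(z)}\le4\mathrm e^aM.\tag{4}$$

To prove (4), we bound each term by a multiple of the $\mathbb P_\theta$-probability of an event and show that these events have bounded overlap. No assumption on the growth of the net far from $\theta$ is needed.

**Theorem 1.** *Let $\mathcal P$ be a regular exponential family of dimension $d$, and let $0<\varepsilon\le\varepsilon_d$.*

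1. *If $W$ and $N_\varepsilon$ are finite, then $\mathcal P$ is $e$-variable-approximable from every $\varepsilon$-net. One can use the estimator that maximises the likelihood over the net, with factor*
$$16(d+1)\,N_\varepsilon^{(4c_d+8W+3)/\varepsilon^2}.$$
2. *Suppose the support of $\nu$ is convex. If $\mathcal P$ is $e$-variable-approximable with factor $C$, from any net and with any estimator, then $W\le\log C+C^2$, and $N_\varepsilon$ is bounded in terms of $C$, $d$ and $\varepsilon$.*

*In particular, a family with convex support is approximable if and only if $W<\infty$ and $N_\varepsilon<\infty$.*

**Theorem 2.** *For each of the following models, $\mathcal P_n$ is $e$-variable-approximable with a factor independent of $n$.*

- **(a)** *Any regular exponential family with $d=1$, for $n\ge1$. The factor $8$ suffices.*
- **(b)** *Any regular exponential family on an alphabet of $q$ letters, for $n\ge1$. A factor $q^{O(q)}$ suffices.*
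- **(c)** *The exponential tilts of any log-concave probability density on $\mathbb R^d$, with $T(x)=x$, for $n\ge1$. The factor depends only on $d$.*
- **(d)** *The non-degenerate normal distributions on $\mathbb R^r$, or any subfamily given by affine constraints on the natural parameters, for $n\ge r+1$. The factor depends only on $r$.*

*In each case there is a rational $\varepsilon\le\varepsilon_d$ for which $W$ and $N_\varepsilon$ are bounded uniformly in $n$.*

Case (b) includes the multinomial and all log-linear models. Case (d) includes unknown mean and covariance, and all Gaussian graphical models.

**Remark.** The continuous non-exponential examples of [11] also belong to a general class. Let $f$ be a density on $\mathbb R^d$ such that $L=\sum_{m\in\mathbb Z^d}\sup_{m+[0,1]^d}f$ is finite and $f\ge\beta>0$ on a half-open cube $Q$ of side $1/j$, where $j\in\mathbb N$. Use the cells $s+Q$, $s\in j^{-1}\mathbb Z^d$. A unit cube meets at most $(j+1)^d$ cells, so by Lemma 1 the location family of $f$ has factor $(j+1)^dL/\beta$. This covers one Cauchy observation and, after taking logarithms, $\mathcal U([0,\theta])$.

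### 3.2 Interpolating approximation

The factors supplied by the general lemmas of [11] exceed $5$. For a normal mean, interpolation brings the factor arbitrarily close to $2$, and no lower.

**Theorem 3.** *For all $n,d\ge1$, the infimum of the factors of $\{\mathcal N(\theta,I_d)^{\otimes n}\}_{\theta\in\mathbb R^d}$, over all nets and partitions of unity, is $2^d$.*

*Proof.* Replacing the weights by their conditional expectations given the sample mean does not increase the quantity in Lemma 1. After rescaling, we may therefore assume that $n=1$.

For the upper bound, take $\mathcal S=\delta\mathbb Z^d$ and $w_s(z)=\mathrm e^{-\|z-s\|^2}/Z(z)$, where $Z$ normalises the weights. Then
$$w_s(z)\frac{p_\theta(z)}{p_s(z)}=\frac{\mathrm e^{-\|z-s\|^2/2-\|z-\theta\|^2/2}}{Z(z)}\le\frac{\mathrm e^{-\|s-\theta\|^2/4}}{\inf Z}.$$
As $\delta\to0$, the Riemann sums $\delta^dZ(z)$ and $\delta^d\sum_s\mathrm e^{-\|s-\theta\|^2/4}$ converge uniformly to $\pi^{d/2}$ and $(4\pi)^{d/2}$. The resulting bound on the factor tends to $2^d$.

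For the lower bound, let $(w_s)$ have factor $C$, and let $a_s(\theta)$ be the terms in Lemma 1. Almost every $z$ is a Lebesgue point of every $w_s$. At such a point,
$$a_s(\theta)\ge w_s(z)p_\theta(z)/p_s(z)\quad\text{for all }s,\theta.$$
Taking $\theta=z$ gives $\sum_{\|s-z\|>\rho}w_s(z)\le C\mathrm e^{-\rho^2/2}$. Taking $z=(s+\theta)/2$ gives $a_s(\theta)\ge w_s((s+\theta)/2)$ for almost every $\theta$. Integrate over the ball $\mathsf B_{R+\rho}$ and substitute $\theta=2z-s$:
$$C\operatorname{vol}\mathsf B_{R+\rho}\ge2^d\int_{\mathsf B_R}\sum_{\|s-z\|\le\rho}w_s(z)\,\mathrm dz\ge2^d\big(1-C\mathrm e^{-\rho^2/2}\big)\operatorname{vol}\mathsf B_R.$$
Let $R\to\infty$ and then $\rho\to\infty$. ∎

The lower bound also applies to ordinary estimators. So the factor in Theorem 2(c) must grow at least exponentially with $d$.

## 4 Lower semicomputable approximations of the test for a class

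Call an exponential family on a computable metric space *computable* if $T$ is computable, $\Theta$ is effectively open, and both $A$ and $\theta\mapsto\mathbb P_\theta$ are computable on $\Theta$. Tests are taken on $\mathcal X^*=\bigsqcup_n\mathcal X^n$. For $x\in\mathcal X^n$ put $\bar T(x)=\frac1n\sum_iT(x_i)$ and $D_n(x,s)=nD(\bar T(x),s)$.

Let $\Omega$ be the set of samples with $\bar T(x)\in\operatorname{int}K$, that is, those for which the maximum likelihood estimate exists. If $D_n(x,s)$ is upper semicomputable, uniformly in $n$ and rational $s$, we enlarge $\Omega$ to all samples with $\bar T(x)\in K_0$.

**Lemma 5.** *For a computable family and rational $\varepsilon$ and $a$, there are $\varepsilon$-nets $\mathcal S_n\subset\mathbb Q^d$ for $\mathcal P_n$ that are enumerable uniformly in $n$. For rational $s\in\Theta$, the condition "$x\in\Omega$ and $D_n(x,s)<a$" is uniformly semidecidable. On a finite alphabet with rational $T$ and $\mu$ of full support, $\Omega$ contains every sample.*

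**Theorem 4.** *Let a computable regular exponential family be given. Suppose that, for some rational $\varepsilon\le\varepsilon_d$, the quantities $W$ and $N_\varepsilon$ of $\mathcal P_n$ are bounded over $n\ge n_0$. Fix a rational $a>c_d$.*

*For every $n\ge n_0$ and $x\in\Omega\cap\mathcal X^n$, a point $s\in\mathcal S_n$ with $D_n(x,s)<a$ can be found from an oracle for $x$. Every such point satisfies*
$$\mathbf t^{\mathcal P_n}(x\mid y)=^\times\mathbf t(x\mid\mathbb P_s^{\otimes n},y),$$
*with a constant independent of $n,x,s,y$. On these samples both sides equal, up to a constant factor, a single l.s.c. function of $(x,y)$.*

*Proof.* The proof of Theorem 1(1) shows that $s$ exists, and Lemma 5 lets us search for it. For $x\in\mathcal X^n$ with $n\ge n_0$, define
$$g(x,y)=\sup\{\mathbf t(x\mid\mathbb P_s^{\otimes n},y):s\in\mathcal S_n,\ x\in\Omega,\ D_n(x,s)<a\}.$$
Set $g=0$ if this set is empty or $n<n_0$. By Lemma 5, $g$ is l.s.c.

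Bound the supremum by a sum and apply (4). This gives $\int g\,\mathrm d\mathbb P_\theta^{\otimes n}<C$ for an integer $C$ independent of $n,\theta,y$. As in [11], we now apply (3) to $g/C$ and take the infimum over $\theta$. For each $s$ in the statement,
$$\mathbf t^{\mathcal P_n}(x\mid y)\le\mathbf t(x\mid\mathbb P_s^{\otimes n},y)\le g(x,y)\le\gamma C\,\mathbf t^{\mathcal P_n}(x\mid y).\qquad∎$$

**Corollary.** *The conclusion of Theorem 4 holds for every computable model in Theorem 2.*

The converse needs no exponential structure.

**Theorem 5.** *Let $\mathcal P$ be a family on a computable metric space. Let $\hat s$ be an estimator whose net $\{\mathbb P_s\}_{s\in\mathcal S}$ is discrete in the weak topology. Suppose that*
$$\mathbf t(x\mid\mathbb P_{\hat s(x)},y)\le^\times\mathbf t^{\mathcal P}(x\mid y)$$
*for all $y$ and all $x$ in a set that has probability one under every member of $\mathcal P$. Then $\mathcal P$ is $e$-variable-approximable with the estimator $\hat s$.*

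Hence, for a regular exponential family with convex support, such a formula forces $W<\infty$ and $N_\varepsilon<\infty$.

## 5 Discussion

### 5.1 Discussion of the hypotheses

Neither condition of Theorem 1 is sufficient alone. One observation from $\mathcal N(m,\sigma^2)$, with both parameters unknown, has $N_\varepsilon<\infty$ for small $\varepsilon$ (Appendix B.3). Its likelihood is unbounded, so Lemma 1 rules out approximability. The first two examples show that each condition can fail in the plane even when the support is convex.

**Example 1.** Let $\nu$ be the distribution on the unit disc with density proportional to $1/(u\log^2(\mathrm e/u))$, where $u=1-\|z\|$. Averaging over angles gives $\mathrm e^{A(\theta)}\le \mathrm e^{\|\theta\|}/\sqrt{\|\theta\|}$. Taking $\theta$ of length $1/u$ in the direction of $z$ shows that $D(z,0)\ge\frac12\log(1/u)-1$. This has infinite mean, so the family is not approximable.

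**Example 2.** For $\theta\in\mathbb R^2$ with $\|\theta\|<1$, put $\lambda=(1-\|\theta\|^2)/2$. Let $\tau$ have density proportional to $\mathrm e^{-\lambda\tau}/\tau$ on $[1,\infty)$, and let $T\mid\tau\sim\mathcal N(\tau\theta,\tau I_2)$. This is a regular family with sufficient statistic $T$ and support $\mathbb R^2$.

Maximise the two factors of the likelihood separately. The factor for $\tau$ contributes at most $1+\log2$ to the mean of $D$ (Appendix B.3), and the normal factor at most $1$. Hence $W\le2+\log2$.

For parameters of equal norm, $1-h^2/2=\mathbb E\exp(-\tau\|\theta-\theta'\|^2/8)$. If $\lambda=\mathrm e^{-L}$ and $L\to\infty$, then $(\log\tau)/L$ tends in law to $\mathcal U([0,1])$. Take the $J$ parameters of this norm with polar angles $j\exp(-(1-2\varepsilon^2)L/2)$, $1\le j\le J$. All their pairwise Hellinger distances tend to $2\varepsilon$. Since $J$ is arbitrary, $N_\varepsilon=\infty$, and the family is not approximable.

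Convexity of the support cannot be dropped from Theorem 1(2).

**Example 3.** Let $\nu$ be a discrete distribution of infinite entropy on the unit circle. For each atom $z$ we have $\mathbb P_{Rz}(\{z\})\to1$ as $R\to\infty$. Hence $D(z,0)=-\log\nu(\{z\})$ and $W=\infty$. Yet any estimator with $\mathbb P_{\hat s(z)}(\{z\})>1/2$ has factor $2$, by Lemma 1.

Finally, the Cauchy result of [11] does not extend to samples.

**Example 4.** Suppose that two Cauchy observations with unknown location admit a factor $C$. Choose $a_1,\dots,a_J$ more than $4\sqrt C$ apart, so that each pair $x=(a_i,a_j)$, $i<j$, lies in the support of Lebesgue measure restricted to its own cell. Almost every choice has the latter property.

If $u$ is the distance from $s=\hat s(x)$ to $\{a_i,a_j\}$, then
$$f_{a_i}(x)/f_s(x)=f_{a_j}(x)/f_s(x)\ge(1+u^2)/4.$$
By Lemma 1, $u<2\sqrt C$, so the estimator selects one member of each pair. Some $a_j$ is passed over at least $(J-1)/2$ times. These pairs have distinct net points, and each contributes at least $1/4$ to the sum in Lemma 1 at $\theta=a_j$. Thus $C\ge(J-1)/8$ for every $J$, which is impossible.

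### 5.2 Further research

The general factor in Theorem 1 is large, and we do not know whether a factor $\mathrm e^{O(d)}$ suffices in Theorem 2(c). The best constant in Theorem 2(a) is also undetermined. A criterion for arbitrary supports remains open, and Example 3 shows that it must differ from ours.

## A Notation

- Logarithms are natural, and $\mathrm e$ is their base.
- $\|\cdot\|$ is the Euclidean norm, and $\mathsf B_R$ is the Euclidean ball of radius $R$ about the origin.
- $|F|$ is the cardinality of $F$, and $\mathbb I$ denotes an indicator.
- $\le^\times$ and $=^\times$ mean inequality and equality up to a positive constant factor.

## B Proofs about e-variable-approximability

### B.1 Proofs of lemmas

*Proof of Lemma 1.* Fix $\theta$. The supremum of $\int w_se_sf_\theta\,\mathrm d\mu$ subject to $\int e_sf_s\,\mathrm d\mu\le1$ is the stated essential supremum. It is approached by concentrating $e_s$ where the ratio is nearly largest. Both quantities are infinite if $f_s=0<w_sf_\theta$ on a set of positive measure. The $e_s$ are chosen independently, so the suprema add. ∎

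*Proof of Lemma 2.*

(1) For $\eta\ne\theta$, let $H=\{v:\langle\eta-\theta,v-z\rangle\ge0\}$. On $H$, the ratio $p_\eta/p_\theta$ is at least its value at $z$. Hence $1\ge\mathbb P_\eta(H)\ge\operatorname{dep}_\theta(z)\,p_\eta(z)/p_\theta(z)$. Take the supremum over $\eta$.

(2) For a closed half-space $H\ni z$, the triangle inequality in $L^2(H,\nu)$ gives
$$\sqrt{\mathbb P_s(H)}\ge\sqrt{\mathbb P_\theta(H)}-h(\theta,s)\ge\frac1{2\sqrt{d+1}}.$$
Now apply part 1.

(3) Let $Z(\theta)$ be the set of centres of $\mathbb P_\theta$. It is non-empty. It is convex, being an intersection of complements of half-spaces.

The map $Z$ has a closed graph. Indeed, suppose $v\in H$ and $\mathbb P_\theta(H)<1/(d+1)$. A slightly larger parallel half-space contains a neighbourhood of $v$, and it satisfies the same inequality for all parameters near $\theta$.

The set $Q=\{\theta:D(z,\theta)\le\log(d+2)\}$ is compact and convex. Markov's inequality gives $\|v\|\le(d+1)\mathbb E_\theta\|T\|$ for $v\in Z(\theta)$. So the sets $Z(\theta)$, $\theta\in Q$, lie in one closed ball. On the product of $Q$ with this ball, apply Kakutani's fixed point theorem to
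$$(\theta,v)\mapsto\Big(\operatorname*{arg\,min}_{\eta\in Q}\langle\eta,v-z\rangle\Big)\times Z(\theta),$$
as in the usual existence proof for variational inequalities. Let $(\theta,v)$ be a fixed point.

Suppose $v\ne z$. Then $\theta$ lies on the boundary of $Q$. Since $\Theta$ is open, $D(z,\theta)=\log(d+2)$. For $\eta=\hat\theta(z)\in Q$ we have $\langle\eta-\theta,v-z\rangle\ge0$, and therefore
$$D(v,\theta)\ge\log\frac{p_\eta(v)}{p_\theta(v)}\ge\log\frac{p_\eta(z)}{p_\theta(z)}=\log(d+2).$$
This contradicts part 1, because $v$ is a centre of $\mathbb P_\theta$. So $v=z$. ∎

*Proof of Lemma 3.* On the segment, $D(z,\cdot)$ is continuous and convex, with values in $[0,t]$. Split the segment into two parts on which this function is monotone. Cut each part into at most $1+t/\varepsilon^2$ pieces on which it varies by at most $\varepsilon^2$.

In (2) we may replace $A$ by $D(z,\cdot)$, since their difference is affine. Monotonicity then gives $B\le\varepsilon^2/2$ for any two points of one piece. Hence $h^2\le2B\le\varepsilon^2$. ∎

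*Proof of Lemma 4.* Round each intermediate point of a chain to a net point within $2\varepsilon$. Consecutive rounded points are within $5\varepsilon$, so each step has at most $N_\varepsilon$ possible destinations, including its starting point. Thus $M\le N_\varepsilon^k$.

Fix $\theta$, and choose arbitrary points $z_s\in U_s(a)$. For each $s$ put
$$H_s=\{v:\langle\theta-s,v-z_s\rangle\ge0\}.$$
Move along the segment from $s$ to $\theta$. Let $m_s$ be the first parameter at which $H_s$ has probability at least $1/2$, or $m_s=\theta$ if there is none.

*The parameter $m_s$ still fits $z_s$.* If $m_s\ne s$, continuity gives $\mathbb P_{m_s}(H_s^c)\ge1/2$. On $H_s^c$, the ratio $p_s/p_{m_s}$ is at least its value at $z_s$. Hence $1\ge\mathbb P_s(H_s^c)\ge p_s(z_s)/(2p_{m_s}(z_s))$. So in all cases
$$D(z_s,m_s)\le a+\log2.\tag{5}$$

*Each term is bounded by a probability.* The inequality $p_\theta\ge \mathrm e^{-D(z_s,\theta)}p_{m_s}$ holds on a set of $\mathbb P_{m_s}$-probability at least $1/2$. If $m_s=\theta$, it holds everywhere. Otherwise it holds on $H_s$, by (1), because there $p_\theta/p_{m_s}$ is at least its value at $z_s$.

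By Markov's inequality, $V_s=U_{m_s}(4W)$ has $\mathbb P_{m_s}$-probability at least $3/4$. Integrating over the intersection of the two sets gives $\mathbb P_\theta(V_s)\ge \mathrm e^{-D(z_s,\theta)}/4$. By (1),
$$p_\theta(z_s)/p_s(z_s)\le4\mathrm e^a\,\mathbb P_\theta(V_s).\tag{6}$$

*The sets $V_s$ have bounded overlap.* Suppose $v\in V_s\cap V_{s'}$. Apply Lemma 3 to $[s,m_s]$, $[m_s,m_{s'}]$ and $[m_{s'},s']$, with the points $z_s$, $v$ and $z_{s'}$ respectively. By (5), this joins $s$ to $s'$ in at most
$$6+(4a+4\log2+8W)/\varepsilon^2\le k$$
steps, where we used $\varepsilon^2\le1/200$. So every point lies in at most $M$ of the sets $V_s$, and $\sum_s\mathbb P_\theta(V_s)\le M$.

Sum (6) and take the supremum over the choices of $z_s$. ∎

We need one more observation.

**Lemma 6.** *Suppose a collection of closed sets covers a dense subset of $K$, and each $U_\theta(t)$ meets only finitely many of them. Then the collection covers $K_0$.*

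*Proof.* A point of $\operatorname{int}K$ has a neighbourhood inside some $U_\theta(t)$. Finitely many of the closed sets cover a dense subset of that neighbourhood, so they cover the point.

Now join any $z\in K_0$ to an interior point of $K$. By convexity the segment lies in some $U_\theta(t)$, and all its points other than $z$ are interior. Finitely many closed sets cover these points, and hence also $z$. ∎

### B.2 Proof of Theorem 1

*Sufficiency.* By parts 2 and 3 of Lemma 2, the sets $U_s(c_d)$, $s\in\mathcal S$, cover $\operatorname{int}K$. By (1) and (4), each $U_\theta(t)$ meets only finitely many of them. By Lemma 6 they cover $K_0$, which has full measure because $W<\infty$.

Each $z\in K_0$ lies in only finitely many of these sets. So the likelihood attains its maximum over $\mathcal S$, at a point $s$ with $D(z,s)\le c_d$. Break ties using an enumeration of $\mathcal S$, and give the estimator a fixed value when $T\notin K_0$. Lemmas 1 and 4 yield the factor $4\mathrm e^{c_d}M=16(d+1)M$, which is at most the stated one.

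*Necessity.* Put $c=\log C\ge0$. Let $K_s$ be the support of the image under $T$ of $\mu$ restricted to $\{\hat s=s\}$, and discard the empty ones. By Lemma 1 and continuity,
$$\sum_s\sup_{K_s}p_\theta/p_s\le C\quad\text{for all }\theta.$$
In particular, $K_s\subseteq U_s(c)$. Put $F_\theta(t)=\{s:K_s\cap U_\theta(t)\ne\emptyset\}$. By (1),
$$|F_\theta(t)|\le C\mathrm e^t,\qquad\int_0^\infty|F_\theta(t)|\,\mathrm e^{-t}\,\mathrm dt=\sum_s\sup_{K_s}\mathrm e^{-D(\cdot,\theta)}\le C.\tag{7}$$
The union of the $K_s$ has full measure. Since the support of $\nu$ is convex, this union is dense in $K$. By Lemma 6 it covers $K_0$.

We claim that, for $t>c$ and $z\in K$,
$$p_\theta(z)\le\begin{cases}C\max_{s\in F_\theta(t)}p_s(z),&z\in U_\theta(t),\\ C\mathrm e^{-t}\max_{s\in F_\theta(t)}p_s(z),&z\notin U_\theta(t).\end{cases}\tag{8}$$
In the first case, take $s$ with $z\in K_s$.

In the second case, consider the segment from $\nabla A(\theta)$ to $z$. Along it, $D(\cdot,\theta)$ starts at $0$, is continuous before $z$, and is lower semicontinuous at $z$. So it equals $t$ at some intermediate point $z'$. Take $s$ with $z'\in K_s$; then $s\in F_\theta(t)$. The affine function $\log(p_s/p_\theta)$ is at most $0$ at $\nabla A(\theta)$ and at least $t-c>0$ at $z'$. It is therefore at least $t-c$ at $z$, which proves (8).

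Integrating the second case gives $\mathbb P_\theta(D(T,\theta)>t)\le C\mathrm e^{-t}|F_\theta(t)|$ for $t>c$. With (7), this gives $W\le c+C^2$.

To bound $N_\varepsilon$, fix a Hellinger ball of radius $5\varepsilon$ about $\theta_0$. Let $z_0$ be a centre of $\mathbb P_{\theta_0}$, choose $s_0$ with $z_0\in K_{s_0}$, and put $t=1+\max(c,c_d)$. Call $s$ and $s'$ adjacent if $K_s\cap K_{s'}\ne\emptyset$. Since $K_s\subseteq U_s(c)$, (7) shows that each $s$ has at most $C^2$ neighbours, counting itself.

For $\theta$ in the ball, $z_0\in U_\theta(t)$ by Lemma 2. The connected set $U_\theta(t)$ is covered by the finitely many closed sets $K_s$, $s\in F_\theta(t)$, and meets each of them. So $F_\theta(t)$ spans a connected graph that contains $s_0$ and has at most $C\mathrm e^t$ vertices. Consequently all these sets $F_\theta(t)$ lie in one set $F$ with $|F|\le C^{2C\mathrm e^t}$.

By (8), all densities in the ball are bounded on $K$ by $G=C\sum_{s\in F}p_s$. The functions $p_\theta/G$ take values in $[0,1]$ there. Their pseudo-dimension is at most $d+1$, because their logarithms lie in a translate of the space of affine functions.

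Haussler [6] proved the following bound. In a class of $[0,1]$-valued functions of pseudo-dimension $V$, a set that is $\delta$-separated in $L^1$ of a probability measure has at most $\mathrm e(V+1)(2\mathrm e/\delta)^V$ elements. Apply it to the measure $G\nu/(C|F|)$. Since $\|p_\theta-p_\eta\|_{L^1(\nu)}\ge h(\theta,\eta)^2$, we get
$$N_\varepsilon\le\mathrm e(d+2)\big(2\mathrm eC|F|/\varepsilon^2\big)^{d+1}.\qquad∎$$

### B.3 Proof of Theorem 2

*One-parameter families.* This class is closed under taking samples, so we may take $n=1$.

On the line, $\mathbb P_\theta(\operatorname{dep}_\theta(T)<u)\le2u$. Lemma 2 gives $\mathbb P_\theta(D(T,\theta)>t)\le2\mathrm e^{-t}$, so $W\le1+\log2$. Given a finite separated subset of a ball of radius $5\varepsilon$, apply Lemmas 2(2) and 3 to its two extreme points. This gives $N_\varepsilon\le2+2c_1/\varepsilon^2$.

To obtain the factor $8$, we choose the net more carefully. Write $I_s$ for the interval $U_s(\log2)$, and start from any $s_0$. Given $s_i$, let $b_i$ be the right end of $I_{s_i}$. Stop if $b_i\notin\operatorname{int}K$. Otherwise $D(b_i,s_i)=\log2$ and $s_i<\hat\theta(b_i)$. To the right of $\hat\theta(b_i)$, the function $D(b_i,\cdot)$ increases from $0$ to $\infty$. Let $s_{i+1}$ be the point there at which it equals $\log2$. Then $b_i$ is the left end of $I_{s_{i+1}}$. Proceed symmetrically to the left of $s_0$.

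As in [11], we use the three-point identity for Bregman divergences:
$$D(z,\theta)=D(z,\hat\theta(z'))+D(z',\theta)+(\theta-\hat\theta(z'))(z'-z).$$
For $\theta\ge s_{i+1}$ we have $D(b_i,\theta)\ge\log2$. For $\theta\ge s_{i+2}$, the identity with $z=b_i$ and $z'=b_{i+1}$ gives $D(b_i,\theta)\ge\log2+D(b_{i+1},\theta)$. By induction,
$$D(b_i,\theta)\ge(j-i)\log2\quad\text{whenever }i\le j\text{ and }s_j\le\theta.\tag{9}$$
The mirror inequality holds for left ends.

If the construction stops in some direction, the intervals reach that end of $K$. If it does not, these inequalities and convexity show that $D(\cdot,s_0)=\infty$ beyond all the intervals. So the intervals cover $K_0$. Choose $\hat s$ with $T\in I_{\hat s}$ almost surely.

Fix $\theta$. If some $s_i\le\theta$, then by (9) there is a largest such index $j$. For $i\le j$ the ratio $p_\theta/p_{s_i}$ is non-decreasing, so
$$\sum_{i\le j}\sup_{I_{s_i}}\frac{p_\theta}{p_{s_i}}\le\sum_{i\le j}2\,\mathrm e^{-D(b_i,\theta)}\le\sum_{i\le j}2\cdot2^{-(j-i)}\le4.$$
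By symmetry, the net points to the right of $\theta$ contribute at most $4$. Lemma 1 gives the factor $8$.

*Finite alphabets.* Let $\hat P$ be the empirical distribution. Then
$$D_n\le n\operatorname{KL}(\hat P\|\mathbb P_\theta)\le n\chi^2(\hat P\|\mathbb P_\theta),$$
so $W\le q-1$.

Let $h_n$ be the Hellinger distance for $n$ observations. From $1-h_n^2/2=(1-h_1^2/2)^n$ we get $h_n\le\sqrt n\,h_1$, and also $\sqrt n\,h_1\le\sqrt2\,h_n$ when $h_n\le1$. The metric $\sqrt n\,h_1$ is a Euclidean distance in $\mathbb R^q$. Comparing volumes gives $N_\varepsilon\le16^q$ and, in Lemma 4, $M\le(1+3k)^q$.

Take a rational $\varepsilon\in[\varepsilon_d/2,\varepsilon_d]$ and $a=c_d$. Since $d<q$, we have $k=O(q^2)$. The factor $16(d+1)M$ from B.2 is therefore $q^{O(q)}$.

*A packing bound for the remaining cases.* Suppose there is $b\in(0,1]$ with the following property. For every $\theta$, in linear coordinates in which $\nabla^2A(\theta)=I$, the closed ball of radius $b$ about $\theta$ lies in $\Theta$, and on that ball
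$$\tfrac12I\preceq\nabla^2A\preceq2I.\tag{10}$$
This property passes from $A$ to $nA$ with the same $b$.

On the ball, $\|\eta-\eta'\|^2/16\le B(\eta,\eta')\le\|\eta-\eta'\|^2/4\le1$. By (2),
$$\|\eta-\eta'\|/4\le h(\eta,\eta')\le\|\eta-\eta'\|.$$
By convexity of $A$, the function $B(\theta,\cdot)$ is non-decreasing along rays from $\theta$. So for $\varepsilon<b/20$, the Hellinger ball of radius $5\varepsilon$ about $\theta$ lies in the Euclidean ball of radius $20\varepsilon$. Comparing volumes gives $N_\varepsilon\le41^d$.

*Log-concave families.* Every $\mathbb P_\theta$ is log-concave. After an affine change making its mean $0$ and its covariance $I$, it satisfies $\mathbb P_\theta(\|X\|>R\sqrt d)\le\mathrm e^{1-R}$ for $R>1$ [10]. Hence $A$ is finite within distance $1/(2\sqrt d)$ of $\theta$, and its third derivatives there are bounded in terms of $d$. So the family is regular, and (10) holds with $b$ depending only on $d$.

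The sum of $n$ observations is again log-concave, and $D_n$ is the Cramér transform $\Lambda^*$ of its law, evaluated at that sum. By [4, Theorem 1.2], every log-concave law on $\mathbb R^d$, $d\ge2$, satisfies $\|\Lambda^*\|_{L^2}\le c\,d\log d$ with an absolute constant $c$. Thus $W$ is bounded in terms of $d$, and Theorem 1 applies. The case $d=1$ is covered by (a).

*Normal families.* Invertible affine maps of $\mathbb R^r$ act transitively and affinely on the natural parameters, and they change $A$ by affine functions. Property (10) holds at one parameter by continuity, so it holds at every parameter with the same $b$.

By the same invariance, we may compute $W$ under $\mathcal N(0,I_r)$. Let $\hat\Sigma$ be the maximum likelihood estimate of the covariance. Then
$$D_n=\frac12\sum_i\|X_i\|^2-\frac{nr}2-\frac n2\log\det\hat\Sigma.$$
By Bartlett's decomposition, $\det(n\hat\Sigma)$ is distributed as a product of independent variables $\chi^2_{n-1},\dots,\chi^2_{n-r}$. Since $\mathbb E\log\chi^2_m\ge\log m-2/m$, for $n\ge r+1$ we get
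$$W\le\frac n2\sum_{i=1}^r\Big(\log\frac n{n-i}+\frac2{n-i}\Big)\le\frac12\sum_{i=1}^r\frac{n(i+2)}{n-i}\le\frac12\sum_{i=1}^r(i+1)(i+2).$$

An affine subfamily is again regular. Passing to it increases neither $D$ nor $N_\varepsilon$, and it does not decrease $\varepsilon_d$. Theorem 1 completes the proof. ∎

## C Proofs for randomness tests

*Proof of Lemma 5.* Enumerate the rational points of $\Theta$. Their Hellinger distances are computable by (2), uniformly in $n$. For each point in turn, run two searches in parallel. Accept the point on verifying that all its distances to previously accepted points exceed $\varepsilon$. Reject it on verifying that one of them is below $3\varepsilon/2$. At least one search terminates, and we act on the first to do so. By continuity of $h$, the accepted points form an $\varepsilon$-net.

The partial derivatives of $A$ are computable, because left and right difference quotients converge to them monotonically. Hence so is
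$$D(\nabla A(\theta),s)=\langle\theta-s,\nabla A(\theta)\rangle-A(\theta)+A(s).$$
Consider the condition "$\bar T(x)\in\operatorname{int}K$ and $D_n(x,s)<a$". It holds exactly when $\bar T(x)$ is interior to a simplex with vertices $\nabla A(\theta_0),\dots,\nabla A(\theta_d)$, where the $\theta_i\in\Theta$ are rational and $nD(\nabla A(\theta_i),s)<a$. One direction follows from convexity and the other from continuity. Such a simplex can be searched for. If $D_n$ is upper semicomputable, semidecidability for the enlarged $\Omega$ is immediate.

On a finite alphabet $K_0=K$, and convex duality gives
$$D(z,s)=\min\{\operatorname{KL}(Q\|\mathbb P_s):\mathbb E_QT=z\}.$$
For rational $T$ and $z=\bar T(x)$, the constraint defines a rational polytope, on which the divergence is continuous. Enumerating the rational points of this polytope shows that $D_n$ is upper semicomputable. ∎

*Proof of Theorem 5.* Read $y$ as a list of pairs, each consisting of a basic open set of points $(x,\mathbb P)$ and a non-negative rational. Let $g(x,\mathbb P,y)$ be the supremum of the rationals whose sets contain $(x,\mathbb P)$, or $0$ if there are none. This single function is l.s.c., and every non-negative lower semicontinuous function of $(x,\mathbb P)$ equals $g(\cdot,\cdot,y)$ for some $y$. Let $\gamma$ be its constant in (3).

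Let $e$-variables $e_s$ be given. By the Vitali–Carathéodory theorem, they have lower semicontinuous majorants $\tilde e_s$ with $\mathbb E_s\tilde e_s<2$. Choose an open neighbourhood $O_s$ of each $\mathbb P_s$ that contains no other distribution of the net. Then choose $y$ such that
$$g(x,\mathbb P,y)=\tfrac12\sup_s\tilde e_s(x)\,\mathbb I\{\mathbb P\in O_s\}.$$
By (3), $e_s\le2\gamma\,\mathbf t(\cdot\mid\mathbb P_s,y)$ for every $s$. If $C'$ is the constant in the hypothesis, then for every $\theta$,
$$\mathbb E_\theta\,e_{\hat s(X)}(X)\le2\gamma C'\,\mathbb E_\theta\,\mathbf t(X\mid\mathbb P_\theta,y)\le2\gamma C'.$$
This bound does not depend on the choice of the $e_s$. ∎
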